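# Provable Universality of Task-Specific Prompts for In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) showed that a prompt for one-layer linear attention supplies the mean of a task distribution. We determine what prompts can supply when model capacity is no longer the bottleneck. A model is pretrained to optimality on noisy linear regression with i.i.d. coefficients and a summable feature spectrum, and is then frozen. We prove a dichotomy. If the coefficient law is not log-concave, then in high dimension prompts bring the frozen model arbitrarily close to the Bayes loss of *every* sub-Gaussian task distribution on its support. Prompt tuning then matches joint training and full fine-tuning. If the law is log-concave, a two-point task keeps a positive gap for all prompt lengths and dimensions. The positive result needs only polynomially long prompts for efficiently samplable tasks, and it holds for any architecture whose pretraining loss is close enough to optimal. For sparse pretraining it needs no spectral assumption, and exactly $r+1$ tokens are required to prescribe a prior on $r$ features.

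## 1 Introduction

An in-context learner predicts the label of a query from labeled examples in its input. Its accuracy depends on the prior it acquired in pretraining. When a downstream task has a different prior, one can retrain the weights, or freeze them and prepend a tuned prompt. Lester et al. (2021) observed that the second option catches up with the first as models grow.

The theory of pretrained models mostly points the other way. In the model of Chang et al. (2025), a prompt accounts only for the task mean, and tuning it after pretraining is worse than training it jointly with the weights. For a Bayesian predictor a prompt is just more evidence. One therefore expects it to narrow the pretraining prior, and to fail on targets such as a new multimodal prior (Genewein et al., 2025). This leaves three questions.

- **Q1.** Which task distributions can a prompt convey to a pretrained model?
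- **Q2.** Does the advantage of joint training survive as pretraining improves?
- **Q3.** How long must the prompt be?

Our answers rest on one mechanism. A prompt can tie the coefficients that matter to coefficients that barely affect predictions. If the pretraining law fails to be log-concave, however slightly, these spare coefficients can be made to act as random bits. The prompt wires the bits into a circuit that samples the desired prior, and the model's own inference does the rest.

Our contributions are:

1. **An exact criterion.** Prompts are universal if and only if the coefficient law is not log-concave (Theorem 1).
2. **Prompts as programs.** The prompt length is polynomial in the size of a circuit that samples the task (Theorem 2).
3. **Universality from the pretraining loss alone.** Every sufficiently well pretrained model inherits the result, whatever its architecture (Theorem 3).
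4. **Sharp prompt lengths.** After sparse pretraining, $r+1$ tokens prescribe a prior on $r$ features and $r$ tokens do not. After discrete pretraining, one token suffices (Theorem 4 and Proposition 1).

## 2 Related work

Chang et al. (2025) compare plain training, prompt tuning, joint training and task-specific heads for Gaussian tasks and one linear attention layer. We keep their token format and loss, and allow general tasks and architectures.

Universality of prompting is known for transformers with specially constructed weights (Wang et al., 2023; Petrov et al., 2024; Nakada et al., 2025) and with random weights (Hsu and Lai, 2026). Those results do not say whether minimizing a pretraining loss produces a promptable model, which is our question.

Modeling a pretrained learner as a Bayes predictor is standard (Xie et al., 2022; Lin and Lee, 2024). Baker et al. (2026) use this model to search for prompts. Zhu et al. (2026) obtain an adjustable prior by training on prefixes that describe it. The closest work is Genewein et al. (2025). They explain that a point-mass target can be elicited, and that a Solomonoff mixture can be prompted to general targets. They also observe that a log-concave prior and likelihood keep the posterior unimodal. Theorem 1(b) turns that observation into a dimension-free loss gap. Our main result is the converse: for i.i.d. coefficients, log-concavity is the only obstruction.

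Several ingredients are borrowed. Binary hidden units with quadratic energies are known to be universal (Le Roux and Bengio, 2008; De las Cuevas and Cubitt, 2016). Bruna and Han (2024) note that regression posteriors under binary or nearly binary priors are Ising models. Lemma 2 is a Hubbard–Stratonovich transformation, and Proposition 1 merges equations as in Karp's (1972) knapsack reduction. The new steps are to extract accurate bits from an arbitrary fixed non-log-concave law, to control the resulting in-context loss, and to find the optimal prompt length for sparse priors.

## 3 Setup and Preliminaries

Features have covariance $\Sigma_x=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_j>0$ and $\sum_j\lambda_j\le1$. We write $|\beta|$ for the Euclidean norm and $\|\beta\|^2=\beta^\top\Sigma_x\beta$. The 2-Wasserstein distance for $\|\cdot\|$ is $W$.

A random variable $U$ is *$B$-sub-Gaussian* if $\mathbb E e^{U^2/B^2}\le2$. A prior is $B$-sub-Gaussian if every coordinate is, and *$B$-light* if $\|\beta\|$ is. By Jensen's inequality the first property implies the second, and replacing 2 by a larger constant only rescales $B$. Constants $c,C$ may change from line to line.

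### 3.1 In-context learning

**Definition 1 (Task).** A task is a prior $\nu$ on $\mathbb R^d$. It draws $\beta\sim\nu$ and then independent examples with $x_i\sim\mathcal N(0,\Sigma_x)$ and $y_i\sim\mathcal N(x_i^\top\beta,\sigma^2)$, where $\sigma>0$. The context $D=(X,\mathbf y)$ holds $n\ge1$ examples, and one further example $(x,y)$ is the query.

**Definition 2 (Prompt).** A prompt $P$ is a list of $m$ tokens $(a_i,b_i)\in\mathbb R^d\times\mathbb R$ placed before the context. It may depend on $\nu$, but not on $\beta$ or $D$.

The loss of a model $f$ is $\mathcal L_\nu(f,P)=\mathbb E_\nu(f(P,D,x)-y)^2$. Its minimum $\mathcal L^\star_\nu$ over all predictors is attained by $x^\top\hat\beta_\nu(D)$, where $\hat\beta_\nu$ is the posterior mean.

### 3.2 Optimizing the model

**Plain training.** The pretraining task is $\pi=p^{\otimes d}$, where $p$ is a sub-Gaussian law on $\mathbb R$ that is not a point mass. When $p$ is a finite Gaussian mixture, $\pi$ is a mixture of Gaussian tasks as in Chang et al. At every context length, the unique continuous minimizer of the pretraining loss is $f_{\rm PT}(D,x)=x^\top\hat\beta_\pi(D)$.

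**Prompt tuning.** With a prompt $P$, the frozen model predicts $x^\top\hat\beta_{\pi_P}(D)$, where

$$\pi_P(d\beta)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i\le m}(a_i^\top\beta-b_i)^2\Big)\,\pi(d\beta).$$

Its gap on task $\nu$ is

$$G_n(\nu,P)=\mathcal L_\nu(f_{\rm PT},P)-\mathcal L^\star_\nu=\mathbb E_\nu\|\hat\beta_{\pi_P}(D)-\hat\beta_\nu(D)\|^2 .$$

**Joint training and full fine-tuning.** No choice of weights, prompts and heads has loss below $\mathcal L_\nu^\star$. Hence $G_n$ bounds the advantage of all these methods.

Let $\mathcal T_d(B)$ be the set of $B$-sub-Gaussian tasks supported in $(\operatorname{supp}p)^d$. The support condition is vacuous if $p$ has a nondegenerate Gaussian component.

## 4 Main Results

### 4.1 A dichotomy

**Theorem 1 (Universality of prompts).** Fix $p$, $\sigma$ and an infinite sequence $\lambda_j>0$ with $\sum_j\lambda_j\le 1$.

**(a)** Suppose $p$ is not log-concave. For all $\varepsilon>0$, $n$ and $B$, there is $m$ such that for every $d\ge m$,

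$$\boxed{\ \sup_{\nu\in\mathcal T_d(B)}\ \inf_{P\text{ with }m\text{ tokens}}\ \max_{1\le n'\le n}G_{n'}(\nu,P)\le\varepsilon .\ }$$

**(b)** Suppose $p$ is log-concave. Take $v\ne v'$ in $\operatorname{supp}p$, and let $\nu$ be uniform on $(v,v,\dots,v)$ and $(v',v,\dots,v)$. For every $n\ge1$,

$$\boxed{\ \inf_d\ \inf_{P\text{ of any length}}G_n(\nu,P)>0 .\ }$$

For $p=\mathcal N(0,1)$, a prompt can only move the mean and shrink the covariance. For $p=0.999\,\mathcal N(0,1)+0.001\,\mathcal N(0,4)$, it can impose any prior, with any modes and correlations. Yet the pretraining coefficients are independent in both cases.

**Corollary 1 (Joint training loses its advantage).** Let $p$ be a finite Gaussian mixture with full support that is not log-concave. Consider any mixture of $K$ Gaussian tasks whose coordinate means and variances are bounded by a fixed constant. Prompt tuning $f_{\rm PT}$ comes within $\varepsilon$ of the loss of every jointly trained model with task-specific prompts and heads. The required prompt length and dimension do not depend on $K$.

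This follows by applying Theorem 1(a) to each task and averaging.

### 4.2 Prompts as programs

**Definition 3 (Sampler).** Let $\mathcal A\subset[-R,R]$ be finite, with $R\ge1$. A sampler of size $s$ is a circuit with $s$ nodes, each a fair random bit or a NAND gate. It has distinct output nodes $o(i,v)$ for $i\le r$ and $v\in\mathcal A$. For each $i$ exactly one of these equals 1, and the corresponding letter $v$ is the output $\zeta_i$.

**Theorem 2 (Polynomial length).** Suppose $p$ is not log-concave. Let $\nu$ be $B$-sub-Gaussian and let $\alpha\in(0,1]$. Suppose a sampler of size $s$ has a $B$-sub-Gaussian output that can be coupled with $\beta\sim\nu$ so that $\mathbb E(\beta_i-\zeta_i)^2\le\alpha$ for all $i\le r$. Assume that

$$\Lambda:=1+\max_{v\in\mathcal A}\log\frac1{p([v-\alpha,v+\alpha])}<\infty .$$

Then there is $m\le C(sR\Lambda/\alpha)^5$ such that, if $d\ge m$, one prompt of $m$ tokens satisfies

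$$\boxed{\ G_n(\nu,P)\le Cn^{5/4}\Big(\sqrt\alpha+\sum_{j>r}\lambda_j\Big)^{1/4}\quad\text{for all }n .\ }$$

Here $C$ depends only on $p$, $B$ and $\sigma$.

If $p$ has a nondegenerate Gaussian component, then $\Lambda\le C(R^2+\log(1/\alpha))$. Suppose also that the spectrum decays as a power law, and that $s$ and $R$ are polynomial in $r/\alpha$. Then $\mathrm{poly}(n/\varepsilon)$ tokens and features give gap $\varepsilon$.

### 4.3 Imperfect pretraining

The exact minimizer is not needed. Write $[f]_T$ for $f$ with its output clipped to $[-T,T]$.

**Theorem 3 (Any architecture).** In the setting of Theorem 1(a), fix $\varepsilon$, $n$ and $B$. There are $m$ and $T$, and for each $d\ge m$ a number $\eta>0$, with the following property. Let $f$ be any measurable model whose pretraining loss with $m+n$ examples is within $\eta$ of optimal. Then every $\nu\in\mathcal T_d(B)$ has a prompt of $m$ tokens with

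$$\boxed{\ \mathcal L_\nu([f]_T,P)\le\mathcal L_\nu^\star+\varepsilon .\ }$$

No continuity or other structure is required of $f$. Reducing one pretraining loss thus closes the gap to full fine-tuning on all downstream tasks at once.

## 5 Shortest Prompts

For general $p$, Theorem 1(a) needs a condition on the spectrum: Appendix C.3 gives a counterexample with $\Sigma_x=I/d$. Sparse pretraining removes this need and allows very short prompts.

**Theorem 4 (Sparse pretraining).** Let $p=(1-\vartheta)\delta_0+\vartheta\,\mathcal N(0,1)$ with $0<\vartheta<1$. Let $d\ge2$ and let the spectrum be arbitrary.

**(a)** Suppose $\nu$ is supported on at most $d-r$ points of $\mathbb R^r\times\{0\}$, with $r\ge1$. There is a sequence of prompts with $r+1$ tokens along which $W(\pi_P,\nu)\to0$ and $G_n(\nu,P)\to0$ for every $n$.

**(b)** Let $\mu$ be a finitely supported law on $\mathbb R^r$, two of whose atoms have no zero coordinate. No sequence of prompts with at most $r$ tokens, even with $d$ varying, makes the law of $(\beta_1,\dots,\beta_r)$ under $\pi_P$ converge weakly to $\mu$.

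**(c)** Every $B$-sub-Gaussian task on $\mathbb R^d$ has a prompt of at most $d$ tokens with

$$\boxed{\ G_n(\nu,P)\le C(n,B,\sigma)\,d^{-1/8}.\ }$$

The conclusion of Theorem 3 also holds, with $m=d$, for all large $d$.

It takes $r$ linear equations to specify one coefficient vector on $r$ features. By (a) and (b), exactly one more token specifies a whole prior, and the number of its atoms affects only the dimension required.

For discrete coefficients, the single token used by Chang et al. is already enough.

**Proposition 1 (One token).** Suppose $p$ has finite support $\mathcal A$. Let $\zeta\in\mathcal A^r$ be the output of a sampler of size $s$, and let $d\ge5s$. There is a sequence of one-token prompts under which the law of $(\beta_1,\dots,\beta_r)$ converges in total variation to that of $\zeta$.

## 6 Discussion

That a prompt carries only a mean is a feature of shallow models. That it cannot create modes is a feature of log-concave pretraining. Neither restriction follows from freezing the weights or from Bayesian inference.

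Our results are existence statements, and we report no experiments. The prompts are very atypical under pretraining, so the tolerance $\eta$ in Theorem 3 is tiny and we give no useful rate for it. Posterior inference on worst-case prompts can be computationally hard (Bruna and Han, 2024). It remains open how much of this universality an efficient model retains, and whether gradient descent finds such prompts.

# Appendix

## A Lemmas

We use two standard facts.

- **(F1)** Log-concavity of measures is preserved by products, affine images, convolution, weak limits, and multiplication by a log-concave function (Prékopa, 1973; Borell, 1974).
- **(F2)** There are absolute constants $c_0\in(0,1)$ and $K_0$ such that a log-concave density on $\mathbb R$ with standard deviation $\tau$ is at least $e^{-K_0}$ times its maximum within distance $2c_0\tau$ of its mean (Lovász and Vempala, 2007, Section 5).

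Let $\varphi_\beta$ be the density of $\mathbf y$ given $X$ and $\beta$, and let $\varphi_\nu=\int\varphi_\beta\,d\nu$. Define the pseudometric

$$\Delta(\nu,\rho)=\mathbb E_X\int\big(|\varphi_\nu-\varphi_\rho|+\|\varphi_\nu\hat\beta_\nu-\varphi_\rho\hat\beta_\rho\|\big)\,d\mathbf y .$$

**Lemma 1 (Stability).** Let $\nu$ and $\rho$ be $B$-light. With constants depending on $B$ and $\sigma$ but not on $d$:

1. $\mathbb E_\nu\|\hat\beta_\rho-\hat\beta_\nu\|^2\le Cn\sqrt{\Delta(\nu,\rho)}$.
2. $\Delta(\nu,\rho)\le C\sqrt n\,W(\nu,\rho)$.
3. The empirical law $\nu_M$ of $M$ independent draws from $\nu$ satisfies $\mathbb E\,\Delta(\nu,\nu_M)\le C_n/\sqrt M$.

**Proof.** (1) Let $Z=\int e^{-|\mathbf y-X\beta'|^2/2\sigma^2}\rho(d\beta')$. Jensen's inequality gives

$$e^{\|\hat\beta_\rho\|^2/B^2}\le \frac2Z,\qquad-\log Z\le\int\frac{|\mathbf y-X\beta'|^2}{2\sigma^2}\,\rho(d\beta').$$

Given $\beta$ and $\beta'$, the entries of $\mathbf y-X\beta'$ are $\mathcal N(0,\sigma^2+\|\beta-\beta'\|^2)$. Hence $\mathbb E_\nu\|\hat\beta_\rho\|^4\le Cn^2$, and the same holds for $\hat\beta_\nu$.

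Put $u=\|\hat\beta_\rho-\hat\beta_\nu\|$ and $h=1+\|\hat\beta_\rho\|+\|\hat\beta_\nu\|$. The identity

$$\varphi_\nu(\hat\beta_\nu-\hat\beta_\rho)=(\varphi_\nu\hat\beta_\nu-\varphi_\rho\hat\beta_\rho)+(\varphi_\rho-\varphi_\nu)\hat\beta_\rho$$

gives $\mathbb E_\nu[u/h]\le\Delta$. Since $u\le h$, we have $u^2\le(u/h)^{1/2}h^2$, and Cauchy–Schwarz finishes the proof.

(2) We have $\int|\varphi_\beta-\varphi_{\beta'}|\,d\mathbf y\le|X(\beta-\beta')|/\sigma$, whose mean over $X$ is at most $\sqrt n\|\beta-\beta'\|/\sigma$. So for any coupling of $\nu$ and $\rho$,

$$\Delta\le\mathbb E\Big[\|\beta-\beta'\|\big(1+(1+\|\beta'\|)\sqrt n/\sigma\big)\Big].$$

Apply Cauchy–Schwarz.

(3) For fixed $(X,\mathbf y)$, the pair $(\varphi_{\nu_M},\varphi_{\nu_M}\hat\beta_{\nu_M})$ averages $M$ independent copies of $(\varphi_\beta,\varphi_\beta\beta)$. The expected integrand of $\Delta$ is therefore at most $\big(\frac2M\int(1+\|\beta\|^2)\varphi_\beta^2\,d\nu\big)^{1/2}$. Apply Cauchy–Schwarz with the weight $\prod_i(1+y_i^2)$, whose reciprocal is integrable. It remains to note that

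$$\mathbb E_X\int\varphi_\beta^2\prod_i(1+y_i^2)\,d\mathbf y\le C_n(1+\sigma^2+\|\beta\|^2)^n .\qquad\blacksquare$$

**Lemma 2 (Latent variables are free).** Let $Q(\beta,t)$ be a convex quadratic polynomial in $m$ coordinates of $\beta$ and in $t\in\mathbb R^k$. Suppose it is bounded below and strictly convex in $t$. Then the $\beta$-marginal of the law proportional to $e^{-Q}\pi(d\beta)\,dt$ equals $\pi_P$ for a prompt of $m$ tokens.

**Proof.** The Gaussian integral over $t$ is a constant times $\exp(-\min_tQ)$. The function $\min_tQ$ is a convex quadratic in $m$ variables that is bounded below. It is thus a constant plus at most $m$ squares of affine functions. Each square is one token, and tokens $(0,0)$ serve as padding. ∎

Write $\operatorname{dist}(t)$ for the distance from $t\in\mathbb R$ to $\{0,1\}$.

**Lemma 3 (A fair bit).** Suppose $p$ is not log-concave. There are $c>0$ and a convex quadratic $q(\xi,\xi',t)\ge c(2t-1)^2$ such that $w(t)=\iint e^{-q}\,p(d\xi)\,p(d\xi')$ is smooth and positive, and $w(t)=w(1-t)$. Moreover, for all $N\ge2$,

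$$\frac{w(t)^N}{\int w^N}\le\frac{w(t)^{N-1}}{\int w^N}\le C\sqrt N\,e^{-cN\operatorname{dist}(t)^2}.\tag{A1}$$

**Proof.** For some $\tau>0$, the function $g(u)=\int e^{-(\xi-u)^2/2\tau}p(d\xi)$ is not log-concave. Otherwise $p$ would be a weak limit of log-concave laws, contradicting (F1). As $g$ is positive and continuous, there are $a$ and $u_0$ with $g(a+u_0)g(a-u_0)>g(a)^2$. So

$$F(u)=\log g(a+u)+\log g(a-u)$$

is smooth, even and nonpositive, and $F(u_0)>F(0)$.

The function $M(\gamma)=\max_u(F(u)-\gamma u^2)$ is convex on $\gamma>0$ and exceeds $F(0)$ for small $\gamma$. A convex function has a second-order expansion almost everywhere. Choose a point $\gamma$ with both properties, and let $u_*>0$ be a maximizer. Then $M'(\gamma)=-u_*^2$, and for some $K,h_0>0$,

$$M(\gamma+h)\le M(\gamma)-hu_*^2+Kh^2\qquad(|h|\le h_0).$$

Put $z=u^2-u_*^2$. It follows that $F(u)-\gamma u^2\le M(\gamma+h)+hu^2\le M(\gamma)+hz+Kh^2$. Take $h=-\operatorname{sign}(z)\min(h_0,|z|/2K)$. Since $|z|\ge(|u|-u_*)^2$ and $z^2\ge u_*^2(|u|-u_*)^2$, this yields

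$$F(u)-\gamma u^2\le M(\gamma)-c\,(|u|-u_*)^2 .$$

Now substitute $u=u_*(2t-1)$ and set

$$q=\frac{(\xi-a-u)^2+(\xi'-a+u)^2}{2\tau}+\gamma u^2 .$$

Then $w=e^{F(u)-\gamma u^2}\le1$ is symmetric, and $w(t)\le w(0)e^{-c\operatorname{dist}(t)^2}$. Smoothness at the maximum gives $w(t)\ge w(0)e^{-Ct^2}$ for $|t|\le1$. Hence $\int w^N\ge c\,w(0)^N/\sqrt N$, which proves (A1). ∎

**Lemma 4 (Two regressions cannot both be steep).** Let $(Y_1,Y_2)$ be a log-concave vector plus independent $\mathcal N(0,\sigma^2I)$ noise. Let $f(y)=\mathbb E[Y_2\mid Y_1=y]$ and $g(y)=\mathbb E[Y_1\mid Y_2=y]$. If $|y_2-f(y_1)|\le c_0\sigma$ and $|y_1-g(y_2)|\le c_0\sigma$, then $|f'(y_1)\,g'(y_2)|\le C_0$, where $C_0\ge1$ is absolute.

**Proof.** Translate so that $y_1=y_2=0$. By (F1) the density is $e^{-V}$ with $V$ smooth and convex. Let $\tau_1$ be the standard deviation of $Y_1$ given $Y_2=0$, and $\tau_2$ that of $Y_2$ given $Y_1=0$. Both are at least $\sigma$. Applying (F2) on each axis gives, for every $y$,

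$$V(\pm c_0\tau_1,0)\le V(0,0)+K_0\le V(0,y)+2K_0 .$$

Convexity gives $V(\pm c_0\tau_1,0)\ge V(0,y)\pm c_0\tau_1\partial_1V(0,y)-y\,\partial_2V(0,y)$. Therefore

$$c_0\tau_1|\partial_1V(0,y)|\le2K_0+y\,\partial_2V(0,y).$$

Let $Y$ have the law of $Y_2$ given $Y_1=0$. Then $f'(0)=-\mathbb E[(Y-f(0))\,\partial_1V(0,Y)]$. Also $|f(0)|\le\tau_2$ and $\mathbb E|Y|\le2\tau_2$. Integrating by parts,

$$\begin{aligned}c_0\tau_1|f'(0)|&\le\mathbb E\big[(|Y|+\tau_2)(2K_0+Y\partial_2V(0,Y))\big]\\&=2K_0\,\mathbb E(|Y|+\tau_2)+\mathbb E(2|Y|+\tau_2)\le(6K_0+5)\,\tau_2 .\end{aligned}$$

Symmetrically, $c_0\tau_2|g'(0)|\le(6K_0+5)\tau_1$. Multiply the two bounds. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Enlarge $B$ so that $p$ is $B$-sub-Gaussian. Put $S=sR\Lambda/\alpha\ge1$, and note that $r|\mathcal A|\le s$.

**1. The circuit as linear equations.** For bits, $t_3=\mathrm{NAND}(t_1,t_2)$ holds exactly when

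$$t_1+t_2+2t_3-t_4-2=0$$

for some bit $t_4$, which is then unique. Use one variable per node and one slack variable per gate, for a total of $k\le2s$. Let $H(t)$ be the sum of the squared left sides, and let $\mathcal V=\{\omega\in\{0,1\}^k:H(\omega)=0\}$. This set is in bijection with the random inputs of the circuit.

Define $\ell_i(t)=\sum_vv\,t_{o(i,v)}$. For $\omega$ uniform on $\mathcal V$, the vector $\ell(\omega)$ has the law of $\zeta$.

**2. Tying a coefficient to an output.** Let $g(u)=\int e^{-\Lambda(z-u)^2/2\alpha^2}p(dz)\le1$, and let $p_u$ be the probability law proportional to the integrand.

Suppose $u$ is within $\alpha$ of $\mathcal A$. The definition of $\Lambda$ gives $g(u)\ge e^{-3\Lambda}$. Under $p_u$ we have $\mathbb E e^{\Lambda(z-u)^2/2\alpha^2}=1/g(u)$. By Jensen's inequality and the identity $(\log g)'(u)=\Lambda\,\mathbb E(z-u)/\alpha^2$,

$$\mathbb E\,e^{(z-u)^2/6\alpha^2}\le e,\qquad\mathbb E(z-u)^2\le6\alpha^2,\qquad|(\log g)'(u)|\le3\Lambda/\alpha .\tag{A2}$$

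Set $h_v=-\log g(v)\in[0,3\Lambda]$. These numbers will cancel the pretraining prior's preference among the letters.

**3. The prompt.** Let $\varrho=\alpha/(40S)$ and $N=\lceil C_1S/\varrho^2\rceil$, with $C_1$ a large constant. Name $2kN$ coordinates beyond the first $r$ as $\xi_{jl}$ and $\xi'_{jl}$, for $j\le k$ and $l\le N$. Apply Lemma 2 to

$$Q=\sum_{j,l}q(\xi_{jl},\xi'_{jl},t_j)+28S\,H(t)+\frac{\Lambda}{2\alpha^2}\sum_{i\le r}(\beta_i-\ell_i(t))^2-\sum_{i,v}h_v\,t_{o(i,v)} .$$

The prompt has $m=r+2kN\le CS^5$ tokens.

Under the joint law of $(\beta,t)$, each $\beta_i$ with $i\le r$ has conditional law $p_{\ell_i(t)}$ given $t$. With $\bar w=w^N/\int w^N$, the density of $t$ is proportional to

$$\Phi(t)\prod_j\bar w(t_j),\qquad\Phi(t)=\exp\Big(-28S\,H(t)+\sum_{i,v}h_vt_{o(i,v)}\Big)\prod_ig(\ell_i(t)).\tag{A3}$$

**4. The law of $t$.** The *box* of $\omega\in\{0,1\}^k$ is the set $\{|t-\omega|_\infty\le\varrho\}$. We bound the mass of (A3) in three regions.

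*Boxes with $\omega\in\mathcal V$.* Here $\Phi(\omega)=1$ and $H(t)\le25s\varrho^2$. Also $|\ell_i(t)-\ell_i(\omega)|\le|\mathcal A|R\varrho\le\alpha$. By (A2),

$$|\log\Phi(t)|\le700S^2\varrho^2+6S\varrho\le\alpha .$$

*Boxes with $\omega\notin\mathcal V$.* Some equation fails at $\omega$ by at least 1, so $H(t)\ge1/4$. Using $g\le1$, we get $\Phi\le e^{-7S+4S}$. These boxes have total mass at most $e^{-3S}$.

*Outside all boxes.* Here $\sum_j\operatorname{dist}(t_j)^2\ge\varrho^2$ and $\Phi\le\prod_je^{3\Lambda(1+\operatorname{dist}(t_j))}$. Since $N\ge C_1\Lambda^2$, we have $3\Lambda\operatorname{dist}(t_j)\le1+\frac c4N\operatorname{dist}(t_j)^2$. By (A1) and Gaussian integration, the mass is at most

$$(Ce^{3\Lambda})^k\,e^{-cN\varrho^2/4}\le e^{-3S}$$

when $C_1$ is large.

By the symmetry of $w$, all boxes have the same mass $b$ under $\bar w^{\otimes k}$. The last estimate also holds with $\Phi$ replaced by 1, so $b\ge2^{-k-1}$. Moreover $e^{-3S}\le\alpha2^{-k}$.

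Call $t$ *good* if it lies in the box of some $\omega\in\mathcal V$. After normalizing, we conclude that $t$ is bad with probability at most $C\alpha$, and that

$$\frac{1-C\alpha}{|\mathcal V|}\le\Pr(t\in\text{box of }\omega)\le\frac{e^2}{|\mathcal V|}\qquad(\omega\in\mathcal V).\tag{A4}$$

**5. Tails.** We claim that $\pi_P$ is $C$-sub-Gaussian. First consider bad $t$, and insert $e^{\beta_j^2/B^2}$ into the integral that produced (A3). Depending on $j$, this has one of three effects.

- It multiplies the integral by at most 2.
- It replaces one factor $g$ by a number at most 2. On the bad regions we used only $g\le1$.
- It replaces one factor $w$ by a number at most 2. The bound (A1) covers the remaining $w^{N-1}$.

In each case the two bad-region estimates change by a constant factor. So $\mathbb E[e^{\beta_j^2/B^2};\,t\text{ bad}]\le C\alpha$.

Now condition on a good $t$. A coordinate $\xi_{jl}$ or $\xi'_{jl}$ has $\mathbb E e^{\xi^2/B^2}\le2/\min_{[-1,2]}w\le C$. An unused coordinate has law $p$. For $i\le r$ and $t$ in the box of $\omega$, the variable $\beta_i-\ell_i(\omega)$ is $C$-sub-Gaussian by (A2). On the good event, the law of $\ell_i(\omega)$ is at most $e^2$ times that of $\zeta_i$, by (A4). This proves the claim.

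**6. The loss.** By (A4), we can couple $t$ with a uniform $\omega\in\mathcal V$ so that $t$ lies in the box of $\omega$ except with probability $C\alpha$. Put $\zeta=\ell(\omega)$. Use (A2) on this event, and Cauchy–Schwarz with Step 5 on its complement. For $i\le r$ this gives

$$\mathbb E(\beta_i-\zeta_i)^2\le14\alpha^2+C\sqrt\alpha .$$

The remaining coordinates have bounded second moments under both priors. Combining with the assumed coupling of $\zeta$ and $\nu$,

$$W(\pi_P,\nu)^2\le C\Big(\sqrt\alpha+\sum_{j>r}\lambda_j\Big).\tag{A5}$$

Parts 1 and 2 of Lemma 1 complete the proof. ∎

### B.2 Proof of Theorem 1

**Part (a).** Fix $\alpha$ and $r$. Cover $[-R,R]$ by finitely many short closed subintervals. From each one that meets $\operatorname{supp}p$, select a support point of least absolute value. These points form $\mathcal A$, and $\Lambda<\infty$ because they lie in the support.

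Round each support point in $[-R,R]$ to the selected point of its interval. Round all other support points to an element of $\mathcal A$ of least absolute value. Rounding never increases absolute values. For large $R$ and short intervals, its mean squared error is at most $\alpha/4$ for every $B$-sub-Gaussian variable on $\operatorname{supp}p$.

Next, approximate the rounded law of $(\beta_1,\dots,\beta_r)$ by one whose probabilities are multiples of $2^{-L}$. For $L$ large, independently of $\nu$ and $d$, the new law is $2B$-sub-Gaussian and meets the coupling condition of Theorem 2. There are finitely many such laws, and each has a sampler.

Theorem 2 therefore applies with a single $m$ for all $\nu$ and all $d\ge m$. Its constant does not depend on $\alpha$ or $r$, so we finish by taking $\alpha$ small and $r$ large.

**Part (b).** By (F1), $\rho=\pi_P$ is log-concave. Translate both priors by the midpoint of the two atoms of $\nu$, and adjust the labels accordingly. This preserves the gap and makes $\nu$ uniform on $\pm he_1$, where $h=|v-v'|/2$.

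Give the query index $n+1$. Put $u_i=hx_{i,1}$ and $\theta=\sum_{i<n}u_iy_i/\sigma^2$. Condition on all $n+1$ inputs and on $y_1,\dots,y_{n-1}$. Under the prior $\rho$, the pair $(y_n,y_{n+1})$ then satisfies the hypothesis of Lemma 4. Let $f$ and $g$ be its two regression functions. Their counterparts under $\nu$ are

$$f^\star(y)=u_{n+1}\tanh(\theta+u_ny/\sigma^2),\qquad g^\star(y)=u_n\tanh(\theta+u_{n+1}y/\sigma^2).$$

Both $f$ and $g$ are predictions of the prompted model from $n$ examples. By exchangeability,

$$2G_n=\mathbb E_\nu(f-f^\star)^2(y_n)+\mathbb E_\nu(g-g^\star)^2(y_{n+1}).\tag{A6}$$

Set $b=c_0\sigma/2$, $l=b/(4\sqrt{C_0})$ and $A=\max(2\sigma^2/l,4b)$. Let $\mathcal E$ be the event that $|\theta|\le1$ and $u_n,u_{n+1}\in[A,A+1]$. Its probability is positive and does not depend on $d$ or $P$. On $\mathcal E$, both $f^\star$ and $g^\star$ are at least $2b$ on $[l,2l]$ and at most $-2b$ on $[-2l,-l]$.

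Suppose that $f$ is within $b$ of $f^\star$ somewhere in each of these two intervals, and likewise for $g$. Then $f$ rises from $-b$ to $b$ within $[-2l,2l]$. The mean value theorem, on a subinterval where $|f|\le b$, gives a point $z_1$ with

$$|z_1|\le b,\qquad|f(z_1)|\le b,\qquad f'(z_1)\ge\frac b{2l}=2\sqrt{C_0}.$$

There is a similar point $z_2$ for $g$. Then $|z_2-f(z_1)|$ and $|z_1-g(z_2)|$ are at most $c_0\sigma$, while $f'(z_1)g'(z_2)\ge4C_0$. This contradicts Lemma 4.

So on $\mathcal E$, one of the two errors in (A6) exceeds $b$ on a whole interval of length $l$ inside $[-2l,2l]$. Under $\nu$, the conditional laws of $y_n$ and $y_{n+1}$ are mixtures of Gaussians with variance $\sigma^2$ and means bounded by $A+1$. Their densities on this interval are at least some $c(\sigma)>0$. Hence $2G_n\ge c(\sigma)\,l\,b^2\Pr(\mathcal E)$. ∎

### B.3 Proof of Theorem 3

Let $\kappa>0$. By (A5), the proof of Theorem 1(a) and Lemma 1, the following holds when $m$ is large and $d\ge m$.

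> (∗) Every $\nu\in\mathcal T_d(B)$ has a prompt of $m$ tokens with $\Delta(\nu,\pi_P)\le\kappa$ and $\pi_P$ being $C$-light, where $C$ does not depend on $\kappa$.

Enlarge $C$ so that $\pi$ is $C$-light too. For fixed $d$, the set $\mathcal T_d(B)$ is totally bounded for $W$, and hence for $\Delta$. So finitely many prompts $P_j$ serve all tasks with error $2\kappa$.

The likelihood factor defining $\pi_P$ is continuous in $P$ and lies in $(0,1]$. By dominated convergence, each $P_j$ has an open neighborhood $O_j$ on which $\pi_P$ is $2C$-light and $\Delta(\pi_P,\pi_{P_j})\le\kappa$.

The first $m$ pretraining examples have an everywhere positive density. So they fall in each $O_j$ with probability at least some $b>0$. Given that they equal $P$, the rest of the sequence is drawn from the task $\pi_P$. The excess pretraining loss is $\mathbb E(f-f_{\rm PT})^2\le\eta$. Therefore each $O_j$ contains a prompt $P$ with

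$$\mathbb E_{\pi_P}\big(f(P,D,x)-f_{\rm PT}(P,D,x)\big)^2\le\eta/b .$$

If $P_j$ serves $\nu$, then $\Delta(\nu,\pi_P)\le3\kappa$. This bounds the total variation between the two data laws, so

$$\mathbb E_\nu([f]_T-[f_{\rm PT}]_T)^2\le\eta/b+12T^2\kappa .$$

Clipping is 1-Lipschitz, and $\mathbb E_\nu(y-[y]_T)^2\le\mathbb E_\nu y^4/T^2\le C/T^2$. The triangle inequality in $L^2$ and Lemma 1 give

$$\mathcal L_\nu([f]_T,P)^{1/2}\le(\eta/b+12T^2\kappa)^{1/2}+(\mathcal L^\star_\nu+Cn\sqrt\kappa)^{1/2}+C/T .$$

Since $\mathcal L_\nu^\star\le B^2+\sigma^2$, it suffices to choose $T$, then $\kappa$ and $m$, and finally $\eta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Write $\beta=(z,\xi)\in\mathbb R^r\times\mathbb R^M$, where $M=d-r$.

**Part (a).** We find prompts with $\int\psi\,d\pi_P\to\int\psi\,d\nu$ for every continuous $\psi$ satisfying $|\psi|\le e^{|\beta|^2/4}$. This implies convergence in $W$ and convergence of $\mathbb Ee^{\|\beta\|^2/B^2}$ for $B\ge2$. Lemma 1 then gives $G_n\to0$.

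This mode of convergence is metrizable, so limits may be taken one after another. By splitting atoms, we may assume that $\nu$ has exactly $M$ distinct atoms $(z_j,0)$, with masses $\nu_j>0$.

Fix $\delta>0$. Put $K_j(z)=e^{-|z-z_j|^2/2\delta^2}$ and $c_j=\nu_j/\int K_j\,dp^{\otimes r}$. For $\eta>0$, let $t_j=\xi_j/(\eta c_j)$ and

$$Q=\frac{\big|z-\sum_jt_jz_j\big|^2}{2\delta^2}+\frac{\big(1-\sum_jt_j\big)^2}{2\eta^2}.$$

This is a sum of $r+1$ squares of affine functions of $\beta$, so it defines a prompt of $r+1$ tokens. Split $\int\psi e^{-Q}d\pi$ according to the support $J$ of $\xi$, and let $\eta\to0$.

- If $J=\emptyset$, the contribution is $O(e^{-1/2\eta^2})$.
- Suppose $J$ contains $i\ne j$. The map $(\xi_i,\xi_j)\mapsto(\sum_l t_lz_l/\delta,\ \sum_l t_l/\eta)$ scales area by at least $|z_i-z_j|/(\delta\eta^3c_ic_j)$. So $\iint e^{-Q}d\xi_i\,d\xi_j=O(\eta^3)$, uniformly in the other variables. The Gaussian densities absorb the growth of $\psi$, and the contribution is $O(\eta^3)$.
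- If $J=\{j\}$, substitute $\xi_j=\eta c_j(1+\eta u)$. By dominated convergence, the contribution is
$$\vartheta(1-\vartheta)^{M-1}\,\eta^2\Big(c_j\int\psi(z,0)K_j(z)\,p^{\otimes r}(dz)+o(1)\Big).$$

Thus $\pi_P$ converges to $\sum_j\nu_j\,\mu_{j,\delta}\otimes\delta_0$, where $\mu_{j,\delta}\propto K_j\,p^{\otimes r}$.

Finally let $\delta\to0$. For $a>0$, the integral of $e^{|z|^2/4}$ over $\{|z-z_j|>a\}$ under $\mu_{j,\delta}$ is at most

$$\frac{Ce^{-a^2/2\delta^2}}{e^{-a^2/8\delta^2}\,p^{\otimes r}(|z-z_j|\le a/2)}\to0 .$$

So $\mu_{j,\delta}\to\delta_{z_j}$ in the required sense.

**Part (b).** Suppose such a sequence exists, and pad each prompt to $r$ tokens. Write its inputs as the rows of $[A_1\ A_2]$, with $A_1\in\mathbb R^{r\times r}$, and its labels as $b$. Since $\pi_P$ is continuous in $P$, we may perturb each prompt to make $A_1$ invertible. Put $\bar z=A_1^{-1}b$.

Conditioning on the support of $\beta$ writes the law of $z$ under $\pi_P$ as a mixture of possibly degenerate Gaussians. Consider a component whose support contains $\{1,\dots,r\}$. It is the posterior of $z\sim\mathcal N(0,I)$ after observing $\bar z$ as $z$ plus independent centered Gaussian noise. If its covariance is $\Gamma$, its mean is therefore $(I-\Gamma)\bar z$.

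Let $z'$ be an atom of $\mu$ with no zero coordinate, and let $\epsilon>0$. The mixture's mass on the $\epsilon$-neighborhood of $\operatorname{supp}\mu$ tends to 1. By Markov's inequality, the components giving this neighborhood mass below $1-\epsilon$ have vanishing total weight. So eventually some component gives it mass at least $1-\epsilon$, and also gives the $\epsilon$-ball around $z'$ mass at least $\mu(\{z'\})/2$.

Let $\epsilon\to0$ slowly along the sequence. The selected Gaussians are tight. Every limit is a finitely supported Gaussian that charges $z'$, so it equals $\delta_{z'}$. In particular, the selected supports eventually contain $\{1,\dots,r\}$. Hence $\Gamma\to0$ and $(I-\Gamma)\bar z\to z'$, which forces $\bar z\to z'$. The same argument makes $\bar z$ converge to the second atom, a contradiction.

**Part (c).** Assume $B\ge2$ and let $M=\lfloor\sqrt d\rfloor$. Relabel so that the last $M$ coordinates have the smallest $\lambda_j$. Setting these coordinates to zero turns $\nu$ into a $B$-light prior $\nu'$ with $W(\nu,\nu')^2\le B^2M/d$.

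By Lemma 1(3) and Markov's inequality, some empirical law $\nu'_M$ satisfies both

$$\Delta(\nu',\nu'_M)\le3C_n/\sqrt M\qquad\text{and}\qquad\int e^{\|\beta\|^2/B^2}d\nu'_M\le6 .$$

Apply the construction of part (a) to $\nu'_M$. It gives a prompt of $d-M+1$ tokens such that $\pi_P$ is $CB$-light and $\Delta(\nu,\pi_P)\le C_nd^{-1/4}$. Lemma 1(1) now bounds the gap. We have also established (∗) with $m=d$ for large $d$, so the proof in B.3 applies unchanged. ∎

### C.2 Proof of Proposition 1

List the support as $v_0<\dots<v_{L-1}$. Take the $k\le2s$ variables and the gate equations from Step 1 of B.1.

For each variable, reserve two coordinates and impose $\xi_j+\xi'_j=v_0+v_1$. The only solutions in $\mathcal A^2$ are $(v_0,v_1)$ and $(v_1,v_0)$. So $t_j=(\xi_j-v_0)/(v_1-v_0)$ is a bit, and we impose the gate equations on these bits.

For each $i\le r$ and $0\le h<L$, require one further coordinate to equal

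$$\sum_lv_{(l+h)\bmod L}\ t_{o(i,v_l)},$$

using $\beta_i$ itself when $h=0$. In total this uses at most $5s$ coordinates.

On these coordinates, the solutions correspond bijectively to $\mathcal V$. Each has the same prior probability, $\big(p(v_0)p(v_1)\big)^k\big(\prod_lp(v_l)\big)^r$. Conditioning $\pi$ on the equations therefore gives $(\beta_1,\dots,\beta_r)$ exactly the law of $\zeta$.

Since $\mathcal A^d$ is finite, a generic linear combination $a^\top\beta=b$ of the equations has the same solutions in $\mathcal A^d$. Use the token $(\tau a,\tau b)$ and let $\tau\to\infty$. ∎

### C.3 A spectral condition is needed for general $p$

Let $p=\frac12\mathcal N(-2,1)+\frac12\mathcal N(2,1)$, which is not log-concave, and let $\Sigma_x=I/d$. Condition on the vector $\chi\in\{\pm1\}^d$ of mixture labels. The prompted posterior mean is then $(I+H)^{-1}(2\chi+g)$. Here $H\succeq0$ depends on neither $\chi$ nor $\mathbf y$, and $g$ is affine in $\mathbf y$ and does not depend on $\chi$. Averaging over $\chi$ shows that, given $X$, the estimate $\hat\beta_{\pi_P}$ is within $\|\cdot\|$-distance 2 of an affine function of $\mathbf y$.

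Take $n=1$ and let $\nu$ be uniform on $\pm R\mathbf 1$, with $R\ge\sigma$. Then

$$\hat\beta_\nu=R\mathbf 1\tanh(uy_1/\sigma^2),\qquad u=R\mathbf 1^\top x_1\sim\mathcal N(0,R^2).$$

The event $\sigma\le|u|\le2\sigma$ has probability at least $c\sigma/R$. On this event, the conditional mean squared distance from $\hat\beta_\nu$ to any affine function of $y_1$ is at least $cR^2$. Hence

$$G_1(\nu,P)^{1/2}\ge c\sqrt{\sigma R}-2$$

for every $d$ and every prompt, and the right side is positive for large $R$. ∎
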